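# The limits of Pinsker's bound for a continuous time regression with a perturbed Ornstein–Uhlenbeck noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A periodic signal from a Sobolev ball of integer order $k\ge1$ is observed continuously over $n$ periods. The noise is the differential of a stationary diffusion with unit volatility. Its drift is a stable linear function plus a nonincreasing perturbation that varies only on a compact interval. Such noises satisfy the conditions of the sharp oracle inequality of Pchelintsev and Pergamenshchikov. We prove that Pinsker's constant is exact among all estimates built from the empirical Fourier coefficients, but that other estimates can be better by a power of $n$. For a known drift we find the minimax rate, and show that Pinsker's constant is exact if and only if the squared $L_2$ modulus of continuity of the perturbation is $o(x^{2k/(k+1)})$. One jump in the drift, of any size, replaces the rate $n^{-2k/(2k+1)}$ by $n^{-2k/(k+2)}$, and no drift in the class gives a faster rate. The latter rate is also attained when the drift, the order and the radius are unknown, given an upper bound for $k$ and a priori bounds for the drift, including a lower bound for the jump.

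## 1. Introduction

Suppose that we observe the process
$$
dy_t=S(t)\,dt+d\xi_t,\qquad y_0=\xi_0,\qquad 0\le t\le n, \tag{1.1}
$$
where $n$ is an integer, $S$ is an unknown $1$-periodic function and $\xi$ is a semimartingale. Thus $y=F+\xi$ with $F(t)=\int_0^tS(s)\,ds$. The robust theory of this model assumes that the integrals $I_n(f)=\int_0^nf\,d\xi$ of nonrandom functions satisfy
$$
\mathbf E I_n(f)=0,\qquad \mathbf E I_n^2(f)\le\varkappa\int_0^nf^2(t)\,dt. \tag{1.2}
$$
The risk of an estimate $\widehat S$ is $\mathbf E\|\widehat S-S\|^2$, where $\|\cdot\|$ is the norm of $L_2[0,1]$. Its supremum over a family of noise laws is called the robust risk. For an integer $k\ge1$ and $r>0$, let $W_{k,r}$ be the set of $1$-periodic $C^k$ functions with $\sum_{i=0}^k\|S^{(i)}\|^2\le r$.

Let $(\phi_j)_{j\ge1}$ be the trigonometric basis, with $\phi_1\equiv1$ and frequencies $\lambda_j=2\pi[j/2]$. The coefficients $\theta_j=\int_0^1S\phi_j\,dt$ have the empirical versions
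$$
\widehat\theta_j=\frac1n\int_0^n\phi_j\,dy=\theta_j+\frac{\xi_{j,n}}{\sqrt n},\qquad \xi_{j,n}=\frac{I_n(\phi_j)}{\sqrt n}. \tag{1.3}
$$
We call any measurable function of $(\widehat\theta_j)_{j\ge1}$ a *Fourier estimate*.

When $\xi$ is a Brownian motion, Pinsker [2] showed that the minimax risk on $W_{k,r}$ is equivalent to $\Pi_k(r)\,n^{-2k/(2k+1)}$, where
$$
\Pi_k(r)=((2k+1)r)^{1/(2k+1)}\Big(\frac{k}{\pi(k+1)}\Big)^{2k/(2k+1)}.
$$
Konev and Pergamenshchikov [3] attained this bound adaptively for the robust risk under semimartingale noises. Pchelintsev and Pergamenshchikov [1] added a shrinkage of the first coefficients. They obtained a sharp oracle inequality, and robust efficiency for Ornstein–Uhlenbeck–Lévy noises; see [4] for Lévy noises. All these procedures are Fourier estimates. Their optimality rests on a lower bound for a family of noises that contains a Brownian motion, and such a bound does not say what is possible under the other admissible noises.

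Our aim is to determine how far these results can be improved when the linear restoring force of the Ornstein–Uhlenbeck process is perturbed monotonically. The simplest example is the stationary solution of
$$
d\xi_t=-(\xi_t+\epsilon\operatorname{sgn}\xi_t)\,dt+dw_t,\qquad\epsilon>0. \tag{1.4}
$$
This noise has continuous paths and the quadratic variation of a Brownian motion. We show that no Fourier estimate improves on Pinsker's constant for it. Nevertheless, the minimax risk has order $n^{-2k/(k+2)}$. This is faster than Pinsker's rate for $k\ge2$, and faster than $1/n$ for $k\ge3$.

For every drift in the class of Section 2, assumed known, we find the minimax rate and a necessary and sufficient condition for Pinsker's constant to be exact. For drifts with a jump bounded from below, we construct a rate optimal procedure that is robust and adapts over a bounded range of $k$.

Fast rates in singular parametric problems are classical [5]. The closest work is that of Kutoyants [6], who estimated a constant threshold of an ergodic diffusion at rate $n$ and pointed out the link with maximizing local time. Other parametric problems with discontinuous drifts are treated in [7, 8]. With independent observations, fast nonparametric rates are known for edges in images [9] and for regression with irregular errors [10, 11]. In (1.4) the graph of $F$ acts as an edge for the drift of $y$, and our exponent is the one this analogy suggests. We know of no earlier result on the rate, the criterion, or the separation between Fourier and general estimates for these noises. Our tools include the forward–backward decomposition of Lyons and Zheng [12], Wu's Feynman–Kac bound [13], Föllmer's drift as used by Lehec [15], and Lepski's method [16].

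Section 2 describes the noise. Sections 3 and 4 construct the estimates for known and unknown drifts. Section 5 states the lower bounds and the efficiency criterion. Section 6 develops the stochastic calculus we need, Section 7 proves the theorems, and the Appendix contains three auxiliary lemmas.

## 2. Perturbed Ornstein–Uhlenbeck process

Let $w$ be a standard Brownian motion and let $\xi$ be the stationary solution of
$$
d\xi_t=b(\xi_t)\,dt+dw_t,\qquad b(x)=ax+b_0(x). \tag{2.1}
$$
Fix $A\ge1$. The first of the following conditions is assumed throughout. The second is needed only for the adaptive procedure.

**H₁)** *One has $-A\le a\le-1/A$. The function $b_0$ is nonincreasing, $|b_0|\le A$, and the measure $\mu=-db_0$ is supported in $[-A,A]$.*

**H₂)** *The measure $\mu$ has an atom of mass at least $1/A$.*

We write $\mathcal R_b(\widehat S,S)$ for the risk under (2.1). The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line.

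The process $\xi$ is reversible, with invariant density $p(x)\propto\exp(2\int_0^xb)$. In the sense of distributions,
$$
p'=2bp,\qquad p''=-2\nu+q,\qquad\text{where}\quad \nu(dx)=p(x)\mu(dx),\quad q=(2a+4b^2)p. \tag{2.2}
$$
The quantities $\sup p$, $\sup|q|$, $\nu(\mathbb R)$ and $1/\min_{[-A,A]}p$ are bounded in terms of $A$.

We measure the roughness of the drift by
$$
\omega(x)=\int_{\mathbb R}(b_0(v+x)-b_0(v))^2\,dv=\iint(|x|-|u-v|)_+\,\mu(du)\mu(dv), \tag{2.3}
$$
where the second equality is Fubini's theorem. Put $\bar\omega(x)=\omega(x)+x^2$.

**Proposition 2.1.** *Under* **H₁)**, *property (1.2) holds with $\varkappa=1$. Moreover, for all $n$,*
$$
\sum_{j=1}^n|\mathbf E\xi_{j,n}^2-1|\le C,\qquad \sup_{\sum x_j^2\le1}\operatorname{Var}\Big(\sum_{j=1}^nx_j\xi_{j,n}^2\Big)\le C,
$$
*where $C$ depends only on $A$.*

**Remark 2.1.** These bounds give conditions $\mathbf C_1)$ and $\mathbf C_2)$ of [1] with proxy variance $1$. Hence (2.1) meets the assumptions on the noise in the oracle inequality [1, Theorem 4.1]. We do not claim that (2.1) is conditionally Gaussian.

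## 3. Occupation time estimates

By (2.2), a jump of $b$ produces a kink in $p$. The density of $y_t$ is $p(\cdot-F(t))$, so the kink moves with $F$. We shall locate it from the time that $y$ spends near polynomial curves.

Fix an integer $k^*\ge k$. For an integer $m\ge1$, put $h=1/m$ and split $[0,1)$ into $m$ bins $J=[t_0,t_0+h)$. The set $T_J=\bigcup_{i=0}^{n-1}(i+J)$ has length $nh$. For $z=(z_*,z_0,\dots,z_{k^*})\in\mathbb R^{k^*+2}$, define a function on $T_J$ by
$$
G_z(i+t_0+hs)=z_*\frac in+\sum_{j=0}^{k^*}z_js^j,\qquad0\le s<1.
$$
Let $|z|$ be the maximum norm. Then $|G_z|\le(k^*+2)|z|$ and $h|G_z'|\le C|z|$.

Let $S\in W_{k,r}$. We have $F(i+t)=i\theta_1+F(t)$. Taking $z_*=n\theta_1$ and the Taylor polynomial of $F$ of degree $k$ at $t_0$, we obtain a vector $z^J$ such that
$$
|F-G_{z^J}|+h|S-G'_{z^J}|\le\varepsilon_J\ \text{ on }T_J,\qquad\sum_Jh\,\varepsilon_J^2\le4rh^{2k+2}. \tag{3.1}
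$$
Here $\varepsilon_J=2h^{k+1/2}\|S^{(k)}\|_{L_2(J)}$, and $|z^J|\le C\sqrt r\,n$.

In the rest of this section $b$ and $k$ are known, and $k^*=k$. Put $\psi=h^{k+1}$ and take an even continuous probability density $\varphi$ supported in $[-\psi,\psi]$. Define
$$
\rho(x)=(\nu*\varphi)(x)-Lx^2+L'x,\qquad L=1+\nu(\mathbb R)\sup|q|.
$$
The number $L'$ is chosen so that $\Psi(x)=\mathbf E\rho(\xi_0+x)$ satisfies $\Psi'(0)=0$. For each bin, let $\widehat z$ maximize
$$
U(z)=\int_{T_J}\rho(y_t-G_z(t))\,dt
$$
over the lattice $\psi\mathbb Z^{k+2}$. For $n\ge2$ the maximum exists, since $U(z)\to-\infty$ as $|z|\to\infty$. Here and below, ties are broken lexicographically. On $J$ we set $\widetilde F=G_{\widehat z}$ and $\widetilde S=G'_{\widehat z}$.

**Theorem 3.1.** *Assume* **H₁)** *and let $\alpha>0$. There are $C$ and $n_0$, depending only on $A,k,r,\alpha$, such that if $n\ge n_0$ and $nh\,\omega(h^{k+1})\ge\alpha$, then*
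$$
\sup_{S\in W_{k,r}}\mathbf E\big(\|\widetilde S-S\|^2+h^{-2}\|\widetilde F-F\|^2\big)\le Ch^{2k}.
$$

## 4. Adaptive robust procedure

We now assume **H₁)** and **H₂)**, and know only $A$ and $k^*$. Choose $\kappa>0$ and $\eta^*\in(0,1]$, depending only on $A$, so that for every admissible drift the measure $\nu$ has an atom of mass at least $6\kappa$, and $2\eta^*\sup|q|\le\kappa$.

Fix a $C^2$ function $\chi$ with $\mathbf 1_{[-1,1]}\le\chi\le\mathbf 1_{[-2,2]}$. Let $\mathcal M$ be the set of powers of $2$ in $[n^{1/(k^*+3)},n^{1/2}]$. For $m\in\mathcal M$ and $h=1/m$, introduce the scales and lattices
$$
\eta_l=\frac{2^l}{nh},\qquad\mathcal L_l=\frac{\eta_l}{k^*+2}\,\mathbb Z^{k^*+2},\qquad0\le l\le l^*,
$$
where $l^*$ is the largest $l$ with $\eta_l\le\eta^*$. These definitions make sense for large $n$. The statistic
$$
Z_{J,l}(z)=-\frac1{2nh\,\eta_l^2}\int_{T_J}\chi''\Big(\frac{y_t-G_z(t)}{\eta_l}\Big)dt
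$$
measures the kink along the curve $G_z$ at scale $\eta_l$.

In each bin we pass from coarse to fine scales. Put
$$
\mathcal A_{l^*}=\{z\in\mathcal L_{l^*}:\ |z|\le n^2,\ Z_{J,l^*}(z)\ge4\kappa\},
$$
and, for $l=l^*-1,\dots,0$,
$$
\mathcal A_l=\{z\in\mathcal L_l:\ \operatorname{dist}(z,\mathcal A_{l+1})\le\eta_l,\ Z_{J,l}(z)\ge4\kappa\}.
$$
Let $\widehat z$ be a point of the last nonempty set, or $\widehat z=0$ if all the sets are empty. Put $\widetilde S_m=G'_{\widehat z}$ on $J$.

Finally we select the number of bins by Lepski's rule:
$$
\widehat m=\min\Big\{m\in\mathcal M:\ \|\widetilde S_m-\widetilde S_{m'}\|\le\frac{4C_*m'^2}{n}\ \text{ for all }m'\in\mathcal M,\ m'\ge m\Big\}.
$$
Here $C_*$ is the constant in (7.5), which depends only on $A$ and $k^*$. Set $S^\circ=\widetilde S_{\widehat m}$.

**Theorem 4.1.** *For all $1\le k\le k^*$ and $r>0$,*
$$
\limsup_{n\to\infty}\ n^{2k/(k+2)}\sup_b\sup_{S\in W_{k,r}}\mathcal R_b(S^\circ,S)\le Cr^{2/(k+2)}.
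$$
*The first supremum is over all drifts satisfying* **H₁)** *and* **H₂)**, *and $C$ depends only on $A$ and $k^*$.*

## 5. Asymptotic efficiency

Fix $k\ge1$, $r>0$ and a drift $b$ satisfying **H₁)**. Define
$$
\mathcal R_n(b)=\inf_{\widehat S}\sup_{S\in W_{k,r}}\mathcal R_b(\widehat S,S),
$$
where the infimum is over all estimates based on $(y_t)_{0\le t\le n}$. They may depend on $b$, $k$ and $r$. Let $\mathcal R_n^{\rm Four}(b)$ be the same infimum over Fourier estimates.

The first result shows that no shrinkage or selection rule applied to the coefficients (1.3) can lower the constant of [1].

**Theorem 5.1.** *Under* **H₁)**,
$$
\lim_{n\to\infty}n^{2k/(2k+1)}\,\mathcal R_n^{\rm Four}(b)=\Pi_k(r).
$$

For general estimates the rate is governed by the modulus (2.3).

**Theorem 5.2.** *Assume* **H₁)**, *and let $h_n$ be the positive root of*
$$
nh\,\big(h^{2k}+\omega(h^{k+1})\big)=1. \tag{5.1}
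$$
*Then $ch_n^{2k}\le\mathcal R_n(b)\le Ch_n^{2k}$ for all large $n$, where $c$ and $C$ depend only on $A,k,r$.*

**Theorem 5.3.** *Assume* **H₁)**. *If*
$$
\omega(x)=o\big(x^{2k/(k+1)}\big)\quad\text{as }x\downarrow0, \tag{5.2}
$$
*then $n^{2k/(2k+1)}\mathcal R_n(b)\to\Pi_k(r)$. If (5.2) fails, then*
$$
\liminf_{n\to\infty}n^{2k/(2k+1)}\mathcal R_n(b)<\Pi_k(r).
$$

**Corollary 5.4.** *Assume* **H₁)**.

1. *One has $\liminf_n n^{2k/(k+2)}\mathcal R_n(b)>0$. In particular, the rate in Theorem 4.1 is optimal even for a known drift.*
2. *For $k\ge2$, one has $\mathcal R_n(b)\asymp n^{-2k/(k+2)}$ if and only if $b$ has a jump.*
3. *For $k=1$, one has $n^{2/3}\mathcal R_n(b)\to\Pi_1(r)$ if and only if $b$ is continuous.*

Indeed, (5.1) can be written as $nh^{k+2}\big(h^{k-1}+\omega(h^{k+1})/h^{k+1}\big)=1$. By Lemma A.1, the ratio $\omega(x)/x$ is bounded and tends to the sum of the squared jumps of $b$ as $x\downarrow0$. The corollary now follows from Theorems 5.2 and 5.3.

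**Remark 5.1.** If $b_0$ is Hölder of order $s$, then $\omega(x)\le Cx^{1+s}$ for $0<x\le1$. So Pinsker's constant is exact when $s>(k-1)/(k+1)$, and in particular for Lipschitz drifts.

This threshold is sharp for $k\ge2$. Let $\mu$ be the natural measure on a symmetric Cantor set of dimension $s\in(0,1)$. Then $b_0$ is Hölder of order $s$, and $\mu([u-x,u+x])\asymp x^s$ for $u$ in the support. By (2.3), $\omega(x)\asymp x^{1+s}$, and therefore
$$
\mathcal R_n(b)\asymp n^{-2k/(1+\min\{2k,\,(1+s)(k+1)\})}.
$$
Every exponent between $2k/(2k+1)$ and $2k/(k+2)$ thus occurs. At $s=(k-1)/(k+1)$, Pinsker's rate holds but his constant does not.

**Remark 5.2.** When (5.2) fails, our proof modifies only the first $d$ coefficients of Pinsker's filter, as the shrinkage in [1] does. The gain guaranteed by [1, Theorem 3.1] is at most of order $(d/n)^2$. Occupation times give a gain of order $d/n$, along a subsequence of $n$.

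**Remark 5.3.** There is no conflict with the lower bound of [1], which concerns a family containing a Brownian motion. The upper bounds that improve on Pinsker's in Theorems 5.2 and 5.3 use the knowledge of $b$. We do not determine the robust rate for unknown continuous drifts that violate (5.2), nor the exact constant when (5.2) fails.

## 6. Stochastic calculus for the perturbed Ornstein–Uhlenbeck process

In this section constants depend only on $A$, and $\|\cdot\|_p$ is the norm of $L_2(p(x)dx)$. The Dirichlet form of $\xi$ is $\frac12\|u'\|_p^2$. Since $-\ln p(x)-|a|x^2$ is convex, the Brascamp–Lieb inequality [17] gives
$$
\operatorname{Var}u(\xi_0)\le(2|a|)^{-1}\|u'\|_p^2. \tag{6.1}
$$
So the spectral gap is at least $|a|$. By the Markov property,
$$
|\operatorname{Corr}(X,Y)|\le e^{as} \tag{6.2}
$$
whenever $X$ and $Y$ are square integrable functionals of $\xi$ on $[0,t]$ and on $[t+s,\infty)$, respectively.

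**Proof of Proposition 2.1.** By (2.2), $\mathbf Eb(\xi_0)=0$, and hence $\mathbf EI_n(f)=0$. Following [12], we reverse time. The process $(\xi_{n-s})$ solves (2.1) with another Brownian motion $\widehat w$. Put
$$
W(f)=\int_0^nf\,dw,\qquad\widehat W(f)=\int_0^nf(n-s)\,d\widehat w_s,\qquad D(f)=\int_0^nf(t)b(\xi_t)\,dt.
$$
For step functions, and then by continuity for all $f\in L_2[0,n]$,
$$
W(f)=I_n(f)-D(f),\qquad\widehat W(f)=-I_n(f)-D(f). \tag{6.3}
$$
Consequently
$$
I_n^2(f)=\tfrac12\big(W^2(f)+\widehat W^2(f)\big)-D^2(f), \tag{6.4}
$$
which gives (1.2) with $\varkappa=1$.

The variables $n^{-1/2}D(\phi_j)$ are the Fourier coefficients of $\zeta(t)=n^{-1/2}\sum_{i<n}b(\xi_{i+t})$. The summands are centered and have all moments. For $i_1\le i_2\le i_3\le i_4$, inequality (6.2) gives
$$
\Big|\mathbf E\prod_{s=1}^4b(\xi_{i_s+t})\Big|\le Ce^{a\max(i_2-i_1,\ i_4-i_3)}.
$$
Summation yields $\mathbf E\zeta^4(t)\le C$, and so $\mathbf E\|\zeta\|^4\le C$.

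By (6.4), $\sum_j|\mathbf E\xi_{j,n}^2-1|\le\mathbf E\|\zeta\|^2\le C$. Each of the sequences $n^{-1/2}W(\phi_j)$ and $n^{-1/2}\widehat W(\phi_j)$ is i.i.d. standard normal. Hence, when $\sum x_j^2\le1$, the standard deviation of $\sum x_j\xi_{j,n}^2$ is at most $\sqrt2+(\mathbf E\|\zeta\|^4)^{1/2}$. ∎

The next bound controls an occupation functional through the primitive of its integrand.

**Proposition 6.1.** *There are $c_0,C>0$ with the following property. Let $V(t,x)=\partial_xK(t,x)+g(t)x$, where $K(t,\cdot)\in C^1$, the functions $K$, $\partial_xK$ and $g$ are bounded and measurable, and $|K|\le c_0$. Then*
$$
\ln\mathbf E\exp\int_0^n\big(V(t,\xi_t)-\mathbf EV(t,\xi_t)\big)dt\le C\int_0^n\Big(\int_{\mathbb R}K^2(t,x)\,dx+g^2(t)\Big)dt.
$$

**Proof.** For bounded measurable $f$ put
$$
\Lambda(f)=\sup\Big\{\int fu^2p\,dx-\tfrac12\|u'\|_p^2:\ u\ge0,\ \|u\|_p=1\Big\}.
$$
Wu's bound ([13]; see [14, Lemma 2.3]) states that the operator $u\mapsto\mathbf E_x\,u(\xi_t)\exp\int_0^tf(\xi_s)ds$ has norm at most $e^{t\Lambda(f)}$ in $L_2(p\,dx)$. By the Markov property,
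$$
\ln\mathbf E\exp\int_0^nf_t(\xi_t)\,dt\le\int_0^n\Lambda(f_t)\,dt \tag{6.5}
$$
when $f_t$ is a step function of $t$. Averaging in $t$ over fine partitions extends (6.5) to all bounded measurable $f_t(x)$, because $\Lambda$ is convex.

Take $u$ as in the definition of $\Lambda$, and put $v=u-1$. Since $0\le\mathbf Eu(\xi_0)\le1$, inequality (6.1) gives
$$
\|v\|_p^2=2(1-\mathbf Eu(\xi_0))\le2\operatorname{Var}u(\xi_0)\le C\|u'\|_p^2.
$$
The identity $\int(xv^2p)'dx=0$, used first for smooth compactly supported $v$ and extended by density, gives
$$
2|a|\,\|xv\|_p^2\le\|v\|_p^2+2\|xv\|_p\big(\|v'\|_p+A\|v\|_p\big).
$$
Hence $\|v\|_p+\|bv\|_p\le C\|u'\|_p$. Integration by parts yields
$$
\int\partial_xK\,(u^2-1)p\,dx=-2\int K(v'+2bv)p\,dx-2\int Kv(v'+bv)p\,dx.
$$
The right side is at most $C\|K\|_p\|u'\|_p+Cc_0\|u'\|_p^2$. Also,
$$
\Big|\int b_0(u^2-1)p\,dx\Big|\le2A\|v\|_p\le C\|u'\|_p.
$$

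Let $f_t$ be the function $\partial_xK(t,\cdot)-g(t)b_0/a$ minus its mean under $p$. For small $c_0$, these estimates give
$$
\Lambda(2f_t)\le C\big(\|K(t,\cdot)\|_p^2+g^2(t)\big).
$$
The integral in the statement equals $\int_0^nf_t(\xi_t)dt+D(g/a)$. By (6.3), $D=-(W+\widehat W)/2$, so $\ln\mathbf Ee^{2D(g/a)}\le2a^{-2}\int_0^ng^2dt$. The Cauchy–Schwarz inequality, (6.5) and the boundedness of $p$ finish the proof. ∎

We write $\mathrm{KL}$ for the Kullback–Leibler divergence. The following result shows that the Fourier coefficients of the noise are nearly Gaussian, however rough the drift.

**Proposition 6.2.** *Let $Q_n$ be the law of $(\xi_{j,n})_{j\ge1}$. Let $\widetilde Q_n$ be the product of the law of $\xi_{1,n}$ and standard normal laws for all $j\ge2$. Then $\mathrm{KL}(Q_n|\widetilde Q_n)\le C$ for all $n$.*

**Proof.** We use two facts about the Wiener measure $\mathbf W$ on $[0,1]$, given in [15, Proposition 1 and Theorem 2].

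- The law of a Brownian motion plus an adapted drift $\int_0^tu_s\,ds$ has divergence at most $\frac12\mathbf E\int_0^1u_s^2ds$ from $\mathbf W$.
- Every law with finite divergence from $\mathbf W$ has such a representation, with equality, in which $u$ is a nonanticipating functional of the path. This is Föllmer's drift.

As in the proof of Shannon's inequality in [15], we shall add these representations.

For a path $x$ on $[0,1]$ put
$$
\beta_t(x)=x_t-x_0-t(x_1-x_0),\qquad B_t(x)=\beta_t(x)+\int_0^t\frac{\beta_s(x)}{1-s}\,ds.
$$
Both maps are linear, and $\beta_t=(1-t)\int_0^t(1-s)^{-1}dB_s$. If $x$ is a Brownian motion started from the density $p$, then $B(x)$ is a standard Brownian motion independent of $(x_0,x_1)$.

Let $X^i=(\xi_{i+t})_{0\le t\le1}$ and $B^i=B(X^i)$. By Girsanov's theorem, the law of $X^i$ has divergence $\frac12\mathbf Eb^2(\xi_0)\le C$ from that of a Brownian motion started from $p$. By the chain rule, the conditional law of $B^i$ given $(\xi_i,\xi_{i+1})$ has mean divergence at most $C$ from $\mathbf W$. Föllmer's representation, applied conditionally on the endpoints, gives
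$$
B^i_t=W^i_t+\int_0^tu^i_s\,ds,\qquad\mathbf E\int_0^1(u_s^i)^2ds\le C.
$$
Here $u^i_s$ is the same functional of $(\xi_i,\xi_{i+1},B^i)$ for all $i$.

By stationarity $\mathbf EB^i_t=0$, so $\mathbf Eu^i_s=0$ for almost every $s$. Inequality (6.2) then gives
$$
\mathbf E\int_0^1\Big(n^{-1/2}\sum_{i<n}u^i_s\Big)^2ds\le C.
$$
Given $(\xi_0,\xi_1,\dots,\xi_n)$, the paths $X^i$ are independent. Hence $n^{-1/2}\sum_iW^i$ is conditionally a Brownian motion in the joint filtration of the $B^i$. It follows that the conditional law of $\bar B=n^{-1/2}\sum_iB^i$ has mean divergence at most $C$ from $\mathbf W$.

For $j\ge2$ we have $\int_0^1\phi_j\,dt=0$. Therefore $\xi_{j,n}=\int_0^1\phi_j\,d\bar\beta$, where $\bar\beta_t=(1-t)\int_0^t(1-s)^{-1}d\bar B_s$. These functionals of $\bar B$ are i.i.d. standard normal under $\mathbf W$. Finally, $\xi_{1,n}=(\xi_n-\xi_0)/\sqrt n$ is a function of the conditioning variables. Since measurable maps do not increase divergence, the claim follows. ∎

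## 7. Proofs

### 7.1. Proof of Theorem 3.1

We first study the mean contrast. By (2.2),
$$
-\Psi''(x)=2f(x)+2L-\int(\nu*\varphi)(v+x)q(v)\,dv,\qquad f(x)=\iint\varphi(x+v-u)\,\nu(du)\nu(dv).
$$
The function $f$ is even, and $-\Psi''-2f$ lies between $L$ and $3L$. Since $\Psi'(0)=0$,
$$
\Psi(0)-\Psi(x)=\int(|x|-|s|)_+f(s)\,ds+\vartheta(x)Lx^2,\qquad\tfrac12\le\vartheta(x)\le\tfrac32.
$$
The measures $\nu$ and $\mu$ are comparable, and $\varphi$ is supported in $[-\psi,\psi]$. So (2.3) yields
$$
c\,\bar\omega((|x|-\psi)_+)\le\Psi(0)-\Psi(x)\le C\,\bar\omega(|x|+\psi). \tag{7.1}
$$

Fix a bin. Let $z^0$ be a lattice point nearest to $z^J$. Then $|F-G_{z^0}|\le e$ on $T_J$, where $e=\varepsilon_J+(k+2)\psi$.

Consider a lattice point $z$ with $x=|z-z^0|\ge C_1e$, where $C_1$ is large. By Lemma A.2, there is $\delta>0$ such that $|G_{z-z^0}|\ge\delta x$ on at least half of $T_J$. On that set,
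$$
|F-G_z|-\psi\ge\delta x-2e\ge\delta x/2.
$$
Hence (7.1) and Lemma A.1 give
$$
\mathbf E(U(z^0)-U(z))\ge nh\big(c\,\bar\omega(\delta x/2)-C\bar\omega(2e)\big)\ge c'nh\,\bar\omega(x), \tag{7.2}
$$
because $\bar\omega(2e)\le(2/C_1)\bar\omega(x)$.

Next we bound the fluctuation. Let $R$ be a primitive of $\nu*\varphi$. Up to a nonrandom term, $U(z)-U(z^0)$ is a functional of the form in Proposition 6.1. For $t\in T_J$ its ingredients are
$$
K(t,v)=R(v+F(t)-G_z(t))-R(v+F(t)-G_{z^0}(t)),\qquad g(t)=2LG_{z-z^0}(t),
$$
and they vanish for other $t$. We have $|K|\le\nu(\mathbb R)$. Convolution with $\varphi$ is a contraction in $L_2(\mathbb R)$, so
$$
\int K^2(t,v)\,dv+g^2(t)\le C\bar\omega(G_{z-z^0}(t))\le C\bar\omega(x).
$$
Apply Proposition 6.1 to a small fixed multiple of this functional. With (7.2), Markov's inequality gives
$$
\mathbf P(U(z)\ge U(z^0))\le e^{-cnh\,\bar\omega(x)}\le e^{-c\alpha x/\psi}.
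$$
The last step uses $\bar\omega(x)\ge(x/\psi)\,\omega(\psi)$. Summing over the lattice, we get
$$
\mathbf E|\widehat z-z^0|^2\le C_1^2e^2+\psi^2\sum_{v\in\mathbb Z^{k+2}}|v|^2e^{-c\alpha|v|}\le C(\varepsilon_J^2+\psi^2).
$$
On $J$ we have $|\widetilde F-F|+h|\widetilde S-S|\le C(|\widehat z-z^0|+\varepsilon_J+\psi)$. Squaring, integrating over the bins and using (3.1) proves the theorem. ∎

### 7.2. Proof of Theorem 4.1

In this proof constants depend only on $A$ and $k^*$. The threshold for "large $n$" may also depend on $r$.

*Step 1: the means.* Fix $m\in\mathcal M$ and a bin $J$. Two integrations by parts and (2.2) give
$$
\Big|\mathbf EZ_{J,l}(z)-\frac1{nh}\int_{T_J}\int\chi\Big(\frac{v+F(t)-G_z(t)}{\eta_l}\Big)\nu(dv)\,dt\Big|\le2\eta_l\sup|q|\le\kappa. \tag{7.3}
$$
Call a level $l$ *admissible* if $\eta_l\ge2\varepsilon_J$. For large $n$ the level $l^*$ is admissible in every bin, by (3.1).

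Let $\mathbf e$ be the vector with $G_{\mathbf e}\equiv1$, and let $v_0$ be an atom of $\nu$ with mass at least $6\kappa$. Let $z^l\in\mathcal L_l$ be nearest to $z^J+v_0\mathbf e$. Then $|z^l-z^{l+1}|\le\eta_l$, and $|z^{l^*}|\le n^2$ for large $n$. At an admissible level, $|v_0+F-G_{z^l}|\le\eta_l$ on $T_J$. Hence
$$
\mathbf EZ_{J,l}(z^l)\ge5\kappa.
$$

For admissible $l$ put $\mathcal T_l=\{z\in\mathcal L_l:\mathbf EZ_{J,l}(z)\ge3\kappa\}$. We claim that
$$
\#\mathcal T_l\le C,\qquad h|G_z'-S|\le C\eta_l\ \text{ on }J\ \text{ for every }z\in\mathcal T_l. \tag{7.4}
$$
Choose $\tau\in(0,1)$, depending only on $A$, with $\tau\nu(\mathbb R)\le\kappa$. Let $E_z$ be the set of $v$ such that $|v+F-G_z|\le2\eta_l$ on at least a fraction $\tau$ of $T_J$. For $z\in\mathcal T_l$, inequality (7.3) gives $2\kappa\le\tau\nu(\mathbb R)+\nu(E_z)$. Thus $\nu(E_z)\ge\kappa$.

For $v\in E_z$, Lemma A.2 and (3.1) give $|z-z^J-v\mathbf e|\le C\eta_l$. Since $G'_{\mathbf e}=0$, this proves the second assertion of (7.4). It also shows that each $v$ belongs to at most $C$ of the sets $E_z$, $z\in\mathcal L_l$. Hence $\kappa\,\#\mathcal T_l\le C\nu(\mathbb R)$, which proves the first assertion.

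*Step 2: the search.* For admissible levels define the nonrandom sets
$$
\mathcal N_{l^*}=\{z\in\mathcal L_{l^*}:|z|\le n^2\},\qquad\mathcal N_l=\{z\in\mathcal L_l:\operatorname{dist}(z,\mathcal T_{l+1})\le\eta_l\}\quad(l<l^*).
$$
The first has at most $n^C$ points, and the others have at most $C$ points. Say that $J$ *fails at level* $l$ if $l$ is admissible and $|Z_{J,l}(z)-\mathbf EZ_{J,l}(z)|\ge\kappa$ for some $z\in\mathcal N_l$.

Suppose that $l$ is admissible and that there is no failure at levels $l,\dots,l^*$. Then $z^l\in\mathcal A_l\subset\mathcal T_l$. This follows by downward induction: at each of these levels the candidates lie in the corresponding set $\mathcal N$, and they include the lattice point nearest to $z^J+v_0\mathbf e$.

The final point $\widehat z$ is within $\sum_{j<l}\eta_j\le\eta_l$ of $\mathcal A_l$. By (7.4), $h|\widetilde S_m-S|\le C\eta_l$ on $J$.

*Step 3: the number of failures.* Since $nh\eta_l=2^l$, we can write $2^lZ_{J,l}(z)=\int_{T_J}\partial_xK(t,\xi_t)\,dt$, where
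$$
K(t,x)=-\tfrac12\chi'\Big(\frac{x+F(t)-G_z(t)}{\eta_l}\Big).
$$
This function satisfies $|K|\le C$ and $\int_{T_J}\int K^2dx\,dt\le C2^l$.

The sets $T_J$ are disjoint. We may therefore apply Proposition 6.1 to a small fixed multiple of a signed sum of such functionals, one per bin. For any $s$ distinct bins, with one prescribed point in each, the probability that all $s$ deviations are at least $\kappa$ is then at most $(2e^{-c2^l})^s$.

In particular, the probability of any failure at level $l^*$ is at most $n^Ce^{-c\sqrt n}$. For $l<l^*$, let $N_l$ be the number of bins that fail at level $l$, and put $s=\lceil m8^{-l}\rceil$. If $l$ is at least a suitable constant $l_0$, then
$$
\mathbf P(N_l\ge s)\le\binom ms(Ce^{-c2^l})^s\le(C8^le^{-c2^l})^s\le e^{-c2^ls/2}\le e^{-cm^{1/3}/2}.
$$
The last step uses $2^ls\ge\max(2^l,m4^{-l})\ge m^{1/3}$.

There are $O(\ln^2n)$ pairs $(m,l)$, and $m\ge n^{1/(k^*+3)}$. Hence, outside an event whose probability decreases faster than every power of $n$, the following holds for all $m\in\mathcal M$: no bin fails at level $l^*$, and $N_l\le m8^{-l}$ for $l_0\le l<l^*$. Call this event $\Omega_n$.

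*Step 4: the risk.* On $\Omega_n$, let $l_J$ be the least admissible $l\ge l_0$ such that $J$ has no failure at levels $l,\dots,l^*$. Then $l_J=l_0$, or $\eta_{l_J}<4\varepsilon_J$, or $J$ fails at level $l_J-1$. Therefore
$$
\sum_Jh\,\eta_{l_J}^2\le\eta_{l_0}^2+16\sum_Jh\,\varepsilon_J^2+4\sum_{l_0\le l<l^*}hN_l\eta_l^2\le C\big((nh)^{-2}+rh^{2k+2}\big).
$$
By Step 2, on $\Omega_n$,
$$
\|\widetilde S_m-S\|\le C_*\Big(\frac{m^2}n+\sqrt r\,m^{-k}\Big)\qquad\text{for all }m\in\mathcal M. \tag{7.5}
$$

Let $m_0$ be the least power of $2$ with $m_0^{k+2}\ge\sqrt r\,n$. It belongs to $\mathcal M$ for large $n$. For $m\ge m_0$, the right side of (7.5) is at most $2C_*m^2/n$. So on $\Omega_n$ we have $\widehat m\le m_0$ and
$$
\|S^\circ-S\|\le6C_*m_0^2/n\le24C_*\,r^{1/(k+2)}n^{-k/(k+2)}.
$$
Since $|S^\circ|\le Cn^3$ always, the complement of $\Omega_n$ contributes a negligible amount to the risk. ∎

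### 7.3. Proof of Theorem 5.1

We use Pinsker's weights and prior [2]. Define
$$
N=\Big(\frac{(k+1)(2k+1)\,rn}{k\pi^{2k}}\Big)^{1/(2k+1)},\qquad\gamma_j=\Big(1-\Big(\frac{\lambda_j}{\pi N}\Big)^k\Big)_+.
$$
By Proposition 2.1, the risk of $\sum_j\gamma_j\widehat\theta_j\phi_j$ on $W_{k,r}$ is at most
$$
\frac r{(\pi N)^{2k}}+\frac1n\sum_j\gamma_j^2\ \sim\ \frac k{k+1}\,\frac Nn=\Pi_k(r)\,n^{-2k/(2k+1)}. \tag{7.6}
$$
This is the upper bound.

For the lower bound fix $\epsilon\in(0,1)$. Let the $\theta_j$ be independent centered Gaussian variables with variances
$$
s_j^2=\frac{1-\epsilon}n\big((N/j)^k-1\big),\qquad\epsilon N\le j<N, \tag{7.7}
$$
and let all other coefficients be zero. The mean of $\sum_{i\le k}\|S^{(i)}\|^2$ is at most $(1-\epsilon)r+o(1)$, and its variance is $O(1/N)$. So $\mathbf P(S\in W_{k,r})\to1$.

Let $P$ be the joint law of $\theta$ and $Y=(\widehat\theta_j)_{j\ge1}$. Define $\widetilde P$ by replacing the noise law $Q_n$ in (1.3) with $\widetilde Q_n$. Proposition 6.2 gives $\mathrm{KL}(P|\widetilde P)\le C$.

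Under $\widetilde P$, for large $n$, the posterior is a Gaussian product with variances
$$
v_j=\frac{s_j^2}{1+ns_j^2}\le\frac1n. \tag{7.8}
$$
Their sum satisfies
$$
V\ge(1-\epsilon)\frac Nn\Big(\int_\epsilon^1(1-x^k)\,dx+o(1)\Big). \tag{7.9}
$$
In particular $nV\ge cN$. Lemma A.3 gives $\mathcal R_n^{\rm Four}(b)\ge(1-\epsilon)V(1-o(1))$. Letting $\epsilon\to0$ and comparing with (7.6) completes the proof. ∎

### 7.4. Proof of Theorem 5.2

*Upper bound.* By (5.1), either $nh_n^{2k+1}\ge1/2$ or $nh_n\omega(h_n^{k+1})\ge1/2$. In the first case (7.6) suffices. In the second, take $h=1/\lceil1/h_n\rceil\in[h_n/2,h_n]$. By Lemma A.1, Theorem 3.1 applies with an $\alpha$ that depends only on $k$.

*Lower bound.* We begin with a comparison that will be used twice. Give finitely many coefficients $\theta_j$, all with $j\ge2$, independent $\mathcal N(0,s_j^2)$ priors, and set the others to zero. Let $P$ be the joint law of $(\theta,y)$. Given $\theta$, we have $y_0\sim p$ and
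$$
dy_t=\big(S(t)+b(y_t-F(t))\big)dt+dw_t.
$$
Define $\widetilde P$ with the same prior and initial law, but with
$$
dy_t=\big(S(t)+b(y_t)\big)dt+dw_t.
$$
In this auxiliary model the likelihood is proportional to
$$
\exp\Big(\int_0^nS(t)\,(dy_t-b(y_t)dt)-\frac n2\|S\|^2\Big).
$$
So the posterior under $\widetilde P$ is a Gaussian product with the variances (7.8).

Both drifts have linear growth, and $F$ is periodic because $\theta_1=0$. Girsanov's theorem gives
$$
\mathrm{KL}(P|\widetilde P)=\frac12\mathbf E\int_0^n\big(b(\xi_t+F(t))-b(\xi_t)\big)^2dt\le Cn\int_0^1\mathbf E\,\bar\omega(F(t))\,dt.
$$
The variable $F(t)$ is centered Gaussian with variance at most $C\sigma^2$, where $\sigma^2=\sum_js_j^2/j^2$. By Lemma A.1, $\bar\omega(x)\le4(1+x^2/\sigma^2)\bar\omega(\sigma)$. Hence
$$
\mathrm{KL}(P|\widetilde P)\le Cn\,\bar\omega(\sigma). \tag{7.10}
$$

Now put $m=\lceil1/h_n\rceil$ and take $s_j^2=\delta^2h_n^{2k+1}$ for $m<j\le2m$, where $0<\delta\le1$. Then $\sigma\le\delta h_n^{k+1}$. By (7.10), Lemma A.1 and (5.1),
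$$
\mathrm{KL}(P|\widetilde P)\le C\delta n\,\bar\omega(h_n^{k+1})\le C\delta m.
$$
Markov's inequality gives $\mathbf P(S\notin W_{k,r})\le C\delta^2$. Since $ns_j^2\le1$, the $m$ equal posterior variances have sum $V\ge\delta^2h_n^{2k}/2$. Lemma A.3 with $\epsilon=1/2$ now yields
$$
\mathcal R_n(b)\ge\frac{\delta^2h_n^{2k}}4\Big(1-C\delta^2-C\delta-\frac Cm\Big).
$$
A small fixed $\delta$ gives the claim, because $m\to\infty$. ∎

### 7.5. Proof of Theorem 5.3

Suppose that (5.2) holds. Use the prior (7.7) and the laws $P,\widetilde P$ of Section 7.4. Since $n\asymp N^{2k+1}$, we have $\sigma\le C_\epsilon N^{-k-1}$. Then (7.10) and (5.2) give
$$
\mathrm{KL}(P|\widetilde P)=o(nN^{-2k})=o(N).
$$
By (7.8), (7.9) and Lemma A.3, $\mathcal R_n(b)\ge(1-\epsilon)V(1-o(1))$. Letting $\epsilon\to0$ gives the lower bound, and (7.6) gives the upper bound.

Now suppose that (5.2) fails. The function $\omega$ is nondecreasing on $[0,\infty)$, and consecutive terms of the sequence $m^{-k-1}$ have bounded ratios. So there are $\alpha>0$ and infinitely many integers $m$ with $\omega(m^{-k-1})\ge\alpha m^{-2k}$.

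For these $m$ put $n=m^{2k+1}$ and $h=1/m$. Theorem 3.1 applies. In addition,
$$
\mathbf E(\widehat\theta_1-\theta_1)^2=n^{-2}\,\mathbf E(\xi_n-\xi_0)^2\le Ch^{2k+2}.
$$
The function $F(t)-t\theta_1$ vanishes at $0$ and $1$. Thus $\theta_j=-\int_0^1(F(t)-t\theta_1)\phi_j'(t)\,dt$ for $j\ge2$. Define
$$
\widetilde\theta_j=-\int_0^1\big(\widetilde F(t)-t\widehat\theta_1\big)\phi_j'(t)\,dt,\qquad2\le j\le d=[\delta m].
$$
The functions $\phi_j'/\lambda_j$, $j\ge2$, are orthonormal. By Bessel's inequality, uniformly on $W_{k,r}$,
$$
\sum_{j=2}^d\mathbf E(\widetilde\theta_j-\theta_j)^2\le Cd^2h^{2k+2}\le C\delta^2h^{2k},
$$
where $C$ does not depend on $\delta$.

In Pinsker's estimate, replace $\gamma_j\widehat\theta_j$ by $\widetilde\theta_j$ for $2\le j\le d$. Since $N\asymp m$, we have $\gamma_j\ge3/4$ for these $j$ when $\delta$ is small. The replacement therefore removes from the bound (7.6) the amount
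$$
\frac1n\sum_{j=2}^d\gamma_j^2\ge\frac\delta2\,h^{2k}
$$
for large $m$, and adds at most $C\delta^2h^{2k}$. As $h^{2k}=n^{-2k/(2k+1)}$, we obtain
$$
\liminf_{n\to\infty}n^{2k/(2k+1)}\mathcal R_n(b)\le\Pi_k(r)-\delta/2+C\delta^2.
$$
The right side is less than $\Pi_k(r)$ for small $\delta$. ∎

## A. Appendix

### A.1. Properties of the modulus

**Lemma A.1.** *The function $\omega$ is even and nondecreasing on $[0,\infty)$. For $s\ge1$,*
$$
s\,\omega(x)\le\omega(sx)\le4s^2\omega(x),
$$
*and the same holds for $\bar\omega$. Moreover, $\omega(x)\le4A^2|x|$, and $\omega(x)/x\to\sum_u\mu(\{u\})^2$ as $x\downarrow0$.*

**Proof.** By the second expression in (2.3), $\omega$ is even and convex with $\omega(0)=0$. This gives monotonicity and the left inequality. By the first expression, $\sqrt\omega$ is subadditive, so $\omega(sx)\le\lceil s\rceil^2\omega(x)$. Both inequalities also hold for $x^2$. The last two claims follow from $\mu(\mathbb R)\le2A$ and dominated convergence in (2.3). ∎

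### A.2. Property of the local polynomials

**Lemma A.2.** *For every $\tau\in(0,1)$ there are $C$ and $n_0$, depending only on $\tau$ and $k^*$, with the following property. If $n\ge n_0$ and $|G_z|\le\eta$ on a subset of $T_J$ of length at least $\tau nh$, then $|z|\le C\eta$.*

**Proof.** Write $P_z(u,s)=z_*u+\sum_jz_js^j$. In the variables $(i/n,s)$, the uniform law on $T_J$ does not depend on $J$ or $h$, and it converges weakly to Lebesgue measure on $[0,1]^2$.

If the lemma were false, there would be a sequence of counterexamples with $n\to\infty$, $|z|=1$ and $\eta\to0$. Along a subsequence $z\to\bar z\ne0$. By the portmanteau theorem, the closed set $\{|P_{\bar z}|\le\delta\}$ would have area at least $\tau$ for every $\delta>0$. The nonzero polynomial $P_{\bar z}$ would then vanish on a set of positive area, which is impossible. ∎

### A.3. A Bayes bound under a change of measure

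Our likelihood need not be differentiable in the signal. We therefore use the following Fano-type bound where [1] uses the van Trees inequality.

**Lemma A.3.** *Let $P$ and $\widetilde P$ be joint laws of a finite vector $\theta$ and an observation $Y$, and put $S_\theta=\sum_j\theta_j\phi_j$. Suppose that under $\widetilde P$, given $Y$, the $\theta_j$ are independent Gaussian variables with nonrandom variances $v_j\le v^*$. Let $V=\sum_jv_j>0$. Then, for every estimate $\widehat S(Y)$ and every $\epsilon\in(0,1)$,*
$$
\sup_{\theta:\,S_\theta\in W_{k,r}}\mathbf E_P\big(\|\widehat S-S_\theta\|^2\,\big|\,\theta\big)\ge(1-\epsilon)V\Big(P(S_\theta\in W_{k,r})-\frac{4v^*\big(\mathrm{KL}(P|\widetilde P)+\ln2\big)}{\epsilon^2V}\Big).
$$

**Proof.** Let $E=\{\|\widehat S-S_\theta\|^2\le(1-\epsilon)V\}$. A Gaussian variable $X$ with variance $v$ and any mean satisfies, for $t>0$,
$$
\mathbf Ee^{-tX^2}\le(1+2tv)^{-1/2}\le e^{-tv+t^2v^2}.
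$$
Condition on $Y$ and use Bessel's and Markov's inequalities with $t=\epsilon/(2v^*)$. This gives
$$
\widetilde P(E)\le\exp(-t\epsilon V+t^2v^*V)=\exp\Big(-\frac{\epsilon^2V}{4v^*}\Big).
$$
Restricting both laws to the partition $\{E,E^c\}$ shows that
$$
P(E)\ln\frac1{\widetilde P(E)}\le\mathrm{KL}(P|\widetilde P)+\ln2.
$$
Finally, the supremum in the statement is at least $(1-\epsilon)V\,P(\{S_\theta\in W_{k,r}\}\setminus E)$. ∎
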